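# Independence in Bayesian Networks with Local Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional probability tables (CPTs) of a Bayesian network are often drawn from restricted families, such as trees, noisy-or gates or logistic functions. These restrictions can force independencies that the graph does not display. CSI-separation detects some of them, but it is incomplete even for trees. We give a separation criterion that is sound and complete for a broad class of local structure, linear or nonlinear. For binary variables, each CPT may range over any irreducible family that has the constant tables in its closure. For larger domains, the class includes all equality constraints between rows, leaky noisy-max and softmax. A single distribution satisfies exactly the statements that the criterion detects. We then determine the finite libraries of row-equality models for which CSI-separation is itself complete, and prove a dichotomy between polynomial time and coNP-completeness. Finally, we show that the hypothesis that suffices for two-valued variables leads to a C$_=$P-hard problem for three-valued ones.

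## 1 Introduction

The graph of a Bayesian network (BN) tells us which variables are irrelevant to a query before any numbers are supplied. When the CPTs are unrestricted, d-separation extracts all of this information. In practice a modeler usually commits to more than a graph: one table is a decision tree, another a noisy-or, a third a logistic function. The objective of this paper is to determine exactly which independencies follow from such commitments.

| Node | Parents | Form of the CPT |
|---|---|---|
| $X$, $S$ | none | unrestricted |
| $M$ | $X,S$ | ignores $X$ when $S=0$ |
| $Y$ | $M,S$ | ignores $M$ when $S=1$ |
| $E$ | $X,S$ | leaky noisy-or: $P(E=0\mid x,s)=q_0q_1^xq_2^s$ |

Figure 1: A binary network with two kinds of local structure.

In Figure 1, the first arc of $X\to M\to Y$ carries influence only when $S=1$, and the second only when $S=0$. Since $X$ and $S$ are independent, so are $X$ and $Y$. This independence survives the observation $E=0$, whose likelihood is a function of $X$ times a function of $S$. It does not in general survive $E=1$.

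Boutilier, Friedman, Goldszmidt and Koller [4] formalized regularities like those at $M$ and $Y$ as *context-specific independence* (CSI). Their test, *CSI-separation*, deletes the arcs that a given context makes vacuous and then applies d-separation. Their Theorem 2.4 states that the test is sound. Their Theorem 2.5 states that it is complete, in the sense that some distribution satisfies only the detected statements. The second claim fails in general, as Figure 1 shows: no arc is vacuous in the empty context. They also ask how CSI interacts with models such as noisy-or.

The incompleteness is known [8, 13]. Corander et al. [5] proved that the implication problem is coNP-hard and gave sound inference rules, and Tikka et al. [15] gave a stronger sufficient test. The behavior of $E$ is also familiar [1]. Our main result is that, for a very general class of local structure, the two effects in Figure 1 account for *every* forced independence beyond d-separation. Whatever other equations the tables satisfy, it only matters which rows are equal and which likelihoods factor.

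Section 2 defines the criterion and states its soundness and completeness. Section 3 applies it to particular representations. Section 4 treats complexity and shows why our assumptions are needed. We close with a discussion of related work. All proofs are in the Appendix.

## 2 Local Structure and Separation

Let $B$ be a directed acyclic graph over finitely many variables, each with a finite domain of at least two values. Boldface denotes sets of variables and assignments to them, and $\Pi_V$ denotes the parents of $V$. A *world* assigns a value to every variable. A CPT $\theta_V$ has one *row* $\theta_V(\cdot\mid\mathbf u)$ for each assignment $\mathbf u$ to $\Pi_V$. It is *constant* if all its rows are equal.

Let $\mathbf X,\mathbf Y,\mathbf Z,\mathbf C$ be disjoint, and let the *context* $\mathbf c$ be an assignment to $\mathbf C$. The statement $I_c(\mathbf X;\mathbf Y\mid\mathbf Z,\mathbf c)$ holds in $P$ if, for every $\mathbf z$, the matrix $P(\mathbf x,\mathbf y,\mathbf z,\mathbf c)$ indexed by $\mathbf x$ and $\mathbf y$ has rank at most one. This is equivalent to the definition in [4]. Ordinary conditional independence is the case $\mathbf C=\emptyset$.

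**Definition 2.1:** A *local model* for $V$ is a nonempty set $\mathcal F_V$ of CPTs. A *local structure* $\mathcal F$ specifies a local model for each node. A distribution is *consistent* with $(B,\mathcal F)$ if it is a product of CPTs $\theta_V\in\mathcal F_V$. A statement is *implied* if it holds in every consistent distribution.

Two parent assignments are *tied* in a set of CPTs if every member of the set gives them equal rows. We read a local CSI statement as a list of ties. Section 4.2 considers a weaker reading, which differs only when some probabilities are zero.

We need two notions from algebra. A set of CPTs is *irreducible* if, whenever a product of two real polynomials in the entries vanishes on it, one of the factors does. Its *closure* is the set of CPTs that satisfy every polynomial equation valid on it. In particular, the closure contains all limit points.

**Definition 2.2:** $\mathcal F_V$ is *admissible* if it is irreducible and, for each two values $s\ne t$ of $V$, its closure contains an irreducible set $\mathcal F_V^{st}$ such that:

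1. every row of every member of $\mathcal F_V^{st}$ is concentrated on $\{s,t\}$;
2. $\mathcal F_V^{st}$ contains every constant CPT concentrated on $\{s,t\}$;
3. $\mathcal F_V^{st}$ has the same ties as $\mathcal F_V$.

A local structure is admissible if all its local models are.

For binary $V$, this says only that *$\mathcal F_V$ is irreducible and its closure contains the constant CPTs*, since the closure can serve as $\mathcal F_V^{01}$.

Our criterion uses two properties of a local model. Given a context $\mathbf c$, call the variables outside $\mathbf C$ *hidden*.

**Definition 2.3:** An arc $U\to V$ is *live* at a world if the assignments to $\Pi_V$ obtained from that world by varying $U$ are not all tied. Two hidden parents of $E\in\mathbf C$ are *coupled* by $E$ if, for some $\theta_E\in\mathcal F_E$, the likelihood $\lambda=\theta_E(e\mid\cdot)$ of the observed value $e$ violates

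$$\lambda(a,b,\mathbf w)\,\lambda(a',b',\mathbf w)=\lambda(a,b',\mathbf w)\,\lambda(a',b,\mathbf w).\tag{1}$$

Here $a,a'$ and $b,b'$ range over values of the two parents, and $\mathbf w$ ranges over assignments to the other parents that agree with $\mathbf c$.

The liveness of $U\to V$ depends only on the values of the other parents of $V$. A directed path is live at a world if all its arcs are. Figure 1 suggests that an arc should be kept only if a single world makes it live together with a path onward.

**Definition 2.4:** Fix $\mathbf X$, $\mathbf Y$ and $\mathbf c$. An arc $U\to V$ between hidden variables is *effective* if it is the first arc of a directed path that ends in $\mathbf X\cup\mathbf Y\cup\mathbf C$ and is live at some world extending $\mathbf c$. The undirected graph $G(\mathbf c)$ has the hidden variables as vertices, with an edge for each effective arc and each coupled pair. We say that $\mathbf X$ is *LS-separated* from $\mathbf Y$ given $\mathbf Z$ in context $\mathbf c$ if, for every $\mathbf z$, no path in $G(\mathbf z,\mathbf c)$ joins $\mathbf X$ to $\mathbf Y$.

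(LS stands for local structure.) In Figure 1, the arc $X\to M$ is not effective. Given $E=0$ nothing is coupled, so $X$ is isolated. Given $E=1$ there is a path $X-S-Y$.

**Theorem 2.5:** *Let $\mathcal F$ be admissible. If $\mathbf X$ is LS-separated from $\mathbf Y$ given $\mathbf Z$ in context $\mathbf c$, then $I_c(\mathbf X;\mathbf Y\mid\mathbf Z,\mathbf c)$ holds in every distribution consistent with $(B,\mathcal F)$.*

Thus the criterion is sound. It ignores most of what is known about the tables, including any factorization at a hidden node. The next theorem shows that nothing is lost by doing so.

**Theorem 2.6:** *Let $\mathcal F$ be admissible. There is a strictly positive distribution, consistent with $(B,\mathcal F)$, whose $I_c$ statements are exactly those given by LS-separation. If each local model is the image of a connected open parameter set under a real-analytic map, then almost every choice of parameters gives such a distribution.*

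In particular, two admissible structures on $B$ with the same ties and couplings imply the same independencies, however different their functional forms.

## 3 Particular Families of CPTs

Most common representations are admissible. A *partition model* consists of all CPTs whose rows agree within each class of a given partition of the parent assignments. Full tables, CPT-trees, decision graphs and the labeled graphs of [13] all define partition models.

**Proposition 3.1:** *The following local models are admissible:*

*(a) partition models, over any domains;*

*(b) for binary $V$, any convex set of CPTs and any real-analytic image of a connected open set, provided every constant CPT is a limit of members;*

*(c) leaky noisy-max and softmax models with free parameters, over any domains.*

By (a), our theorems cover the setting of [4]. Part (b) covers leaky noisy-or and noisy-and, logistic and probit models with an intercept, and tables subject to monotonicity constraints. It also covers trees with such models at their leaves. Parameters may be shared within a node, as long as the constant tables remain limits. This settles the interaction of CSI with leaky noisy-or, as far as implied independence is concerned.

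The criterion is simplest when there are no ties. Every arc is then live, and the effective arcs are those between hidden ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf C$. (A node counts as its own ancestor.) Recall that d-separation is equivalent to separation by the conditioning set in the moral graph of this ancestral set [9]. A leaky noisy-or observed false couples no parents. Observed true, it couples every hidden pair, because

$$(1-q)(1-qq_1q_2)-(1-qq_1)(1-qq_2)=-q(1-q_1)(1-q_2).$$

So the complete test for leaky noisy-or networks is the moral graph test, except that a node observed false does not marry its parents. A logistic node couples every hidden pair under either observation, since the logistic function is strictly log-concave. Hence logistic networks imply nothing beyond d-separation, in any context.

## 4 The Complexity of Detecting Independence

### 4.1 Libraries of Local Models

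A failure of LS-separation has a short witness. It consists of a value $\mathbf z$, a path in $G(\mathbf z,\mathbf c)$, and, for each edge, either a coupling or a world with a live path.

**Corollary 4.1:** *Implication is in coNP for any representation of admissible models in which liveness and coupling have certificates checkable in polynomial time.*

The hypothesis holds for tables, trees and decision graphs, where it suffices to look up the classes of two or four rows. It also holds for any fixed finite collection of models, and for these we can say exactly when the problem is easy.

A *library* $\Gamma$ is a finite set of admissible models in which all variables have the same domain $D$. In a network *over* $\Gamma$, each node has a model from $\Gamma$ or an unrestricted table. In our terms, CSI-separation is d-separation given $\mathbf Z\cup\mathbf C$ in the graph $B(\mathbf c)$. This graph omits each arc that has its tail outside $\mathbf C$ and is live at no world extending $\mathbf c$.

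**Definition 4.2:** A value $d\in D$ is *enabling* for $\Gamma$ if, in each model of $\Gamma$, a live arc stays live when any other parent is reset to $d$.

The two trees in Figure 1 have no common enabling value, although each has one separately.

**Theorem 4.3:** *Fix a library $\Gamma$, and consider networks over $\Gamma$.*

*(a) If $\Gamma$ has an enabling value, implication of statements $I_c(\mathbf X;\mathbf Y\mid\mathbf c)$ is decidable in polynomial time. If in addition $\Gamma$ consists of partition models, then CSI-separation and LS-separation coincide, for every $\mathbf Z$.*

*(b) If $\Gamma$ has no enabling value, the same problem is coNP-complete, and some network implies a statement that CSI-separation misses.*

Thus the completeness theorem of [4] holds throughout a library of partition models if and only if that library has an enabling value.

### 4.2 The Role of the Assumptions

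Theorem 2.6 needs irreducibility. If a node with two root parents must ignore one of them, then every consistent distribution satisfies an independence that is not implied. The constant tables are needed as well. If the CPTs are fixed numerically, $Y$ can be the exclusive-or of a fair coin $X$ with the output of a circuit on other fair coins. Then $X$ and $Y$ are independent exactly when the circuit accepts half of its inputs, which is a C$_=$P-complete question [18].

For binary variables these are our only two assumptions. One might hope that they suffice for all domains, but the counting obstacle returns with three values.

**Theorem 4.4:** *Consider networks with at most three values per variable and at most five parents per node. Let each local model be the convex hull of one given CPT and all constant CPTs. Deciding whether a marginal independence between two variables is implied is C$_=$P-hard.*

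These models are irreducible and contain the constants. Since $\mathrm{PH}\subseteq\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\mathrm C_=\mathrm P}$ [16, 17], they admit no sound and complete criterion in the polynomial hierarchy unless it collapses.

Finally, we have imposed local structure on CPTs. One could instead require only that $P$ factor according to $B$ and satisfy given statements $I_c(V;\Pi_V\setminus\mathbf C\mid\mathbf c)$ with $\mathbf C\subseteq\Pi_V$. Such a statement equates only the rows whose parent assignments have positive probability. The two readings agree on positive distributions, but their implication problems differ sharply.

**Theorem 4.5:** *Under this weaker reading, implication for binary networks is coNEXP-complete.*

By the nondeterministic time hierarchy theorem, no criterion in coNP is sound and complete for that reading.

## 5 Concluding Remarks

We have characterized the independencies implied by a BN with admissible local structure. They are determined by ties between rows and by factorizations of observed likelihoods, and they can be read from an undirected graph.

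Several earlier results are close to ours. Reasoning by cases over unobserved variables appears in [5, 8, 13, 15], and our reduction from satisfiability is in the spirit of the hardness results of [5, 8]. Alexandr, Duarte and Vill [2] characterize the CSI statements of decomposable context-specific models, and describe the general problem as open. Agosta [1] identified factoring likelihoods as the reason that parents can stay independent given a child, and Hyttinen et al. [7] use this property of noisy-or for causal discovery. Our passage from individual dependencies to one generic distribution is Meek's polynomial argument [11]; see [3] for extensions to other families. Makowski [10] proved coNEXP-hardness of implication for binary variables with arbitrary premises. In Theorem 4.5 the premises are local to one network.

Miklau and Suciu [12] and Garrabrant et al. [6] characterize the independencies among functions of independent inputs that hold for all input distributions. Partition models and noisy-or can be put in that form with auxiliary noise variables. This gives an exact test, stated in terms of subsets of the noise variables and their joint values. Our criterion is stated on the network itself and yields the coNP bound. It also needs no representation by freely distributed noise, so it applies to logistic models and to shared parameters.

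Some useful models remain outside our theorems, including deterministic nodes, noisy-or without a leak, and parameters shared between nodes. It would be interesting to know which of these can be admitted while keeping implication in coNP.

## Appendix: Proofs

### A.1 Theorems 2.5 and 2.6

Since $\mathbf z$ can be absorbed into the context, the main task is to prove the following.

> (★) $I_c(\mathbf X;\mathbf Y\mid\mathbf c)$ is implied if and only if no path in $G(\mathbf c)$ joins $\mathbf X$ to $\mathbf Y$.

We eliminate variables in reverse topological order and determine every factorization of each intermediate result.

**Probes.** Add binary nodes $X^*$ and $Y^*$, the *probes*, with parent sets $\mathbf X$ and $\mathbf Y$ and unrestricted tables. The statement holds in a distribution if and only if $P(x^*,y^*,\mathbf c)$ has rank at most one for all probe tables. Indeed, passing to the probes cannot increase rank. Conversely, probes that indicate $\mathbf x$ and $\mathbf y$ give $P(\mathbf x,\mathbf y,\mathbf c)P(\mathbf c)=P(\mathbf x,\mathbf c)P(\mathbf y,\mathbf c)$.

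Call the probes and the nodes of $\mathbf C$ *terminals*; probes do not count as hidden. Arcs into probes are always live. So an arc between hidden variables is effective exactly when it begins a path to a terminal that is live at some world extending $\mathbf c$.

**The field.** A product of irreducible sets is irreducible. To see this, suppose $f(a_1,b_1)\ne0$ and $g(a_2,b_2)\ne0$. Irreducibility of the first set gives $a$ with $f(a,b_1)g(a,b_2)\ne0$. Irreducibility of the second then gives $b$ with $f(a,b)g(a,b)\neq0$.

The real polynomial functions on $\prod_V\mathcal F_V$ therefore form an integral domain. We compute in its field of fractions $K$. A polynomial identity in $K$ remains valid when any $\theta_V$ is replaced by a particular member of the closure of $\mathcal F_V$. By admissibility, that closure contains every constant point-mass CPT.

**Partial sums.** Order the original nodes topologically as $V_1,\dots,V_n$, and put the probes last. For $0\le k\le n$, let $T_k$ be the product of the CPTs of all nodes after $V_k$, with $\mathbf c$ substituted, summed over the hidden variables after $V_k$. The *arguments* of $T_k$ are the probes and the hidden variables among $V_1,\dots,V_k$. Its values lie in $K$, and $T_0=P(x^*,y^*,\mathbf c)$.

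The *neutral choice* of CPTs makes the probes uniform and every other node a constant point mass, on the observed value where there is one. Under this choice every value of every $T_k$ is $1/4$. Hence these values are nonzero in $K$, as are the values of each observed likelihood.

Let $f$ be a function with values in $K\setminus\{0\}$, and let $(\mathbf L,\mathbf R)$ be a partition of its arguments; either part may be empty. We say that $f$ *splits* along $(\mathbf L,\mathbf R)$ if the matrix $f(\mathbf l,\mathbf r)$ has rank one. This happens if and only if $f$ satisfies identity (1) for every pair of variables on opposite sides. Necessity is clear. For sufficiency, (1) shows that $f(\mathbf l,\mathbf r)/f(\mathbf l',\mathbf r)$ is independent of $\mathbf r$ when $\mathbf l,\mathbf l'$ differ in one variable. Multiplying such ratios gives the general case.

**Lemma A.1:** *Let $M=V_k$ be hidden, and let $\mathbf w$ assign the arguments of $T_{k-1}$. Then $T_k(\mathbf w,m)$ depends on $m$ if and only if some world extending $\mathbf w,\mathbf c$ has a live path from $M$ to a terminal.*

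*Proof.* Treat the probes as observed at their values in $\mathbf w$, and extend the definition of $T_j$ to $j\le n+2$, so that $T_{n+2}=1$.

For the forward direction, we prove the following by downward induction on $j$: if changing a hidden variable $U$ in $\mathbf v$ changes $T_j(\mathbf v)$, then some world extending $\mathbf v,\mathbf c$ has a live path from $U$ to a terminal. This is vacuous for $j=n+2$. Otherwise let $N=V_{j+1}$.

- If $N$ is a terminal, $T_j$ is its likelihood times $T_{j+1}$. Either $U\to N$ is live, or $T_{j+1}$ changes and induction applies.
- If $N$ is hidden, $T_j(\mathbf v)=\sum_a\theta_N(a\mid\mathbf v)T_{j+1}(\mathbf v,a)$. If some $T_{j+1}(\mathbf v,a)$ changes, induction applies. If none does, the row of $N$ must change and $T_{j+1}(\mathbf v,a)$ must depend on $a$. Then $U\to N$ is live at $\mathbf v$, and induction supplies a live path onward from $N$.

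For the converse, choose a world $\omega$ extending $\mathbf w,\mathbf c$ and a live path $M=U_0\to\dots\to U_r$ to a terminal, with $r$ minimal over all such worlds. Then $U_0,\dots,U_{r-1}$ are hidden. Let $W_i$ be the set of worlds obtained from $\omega$ by varying $U_i,\dots,U_{r-1}$, so that $W_r=\{\omega\}$.

We claim that the path is live throughout each $W_i$. Suppose it is live throughout $W_{i+1}$. By minimality, no arc $U_i\to U_j$ with $j>i+1$ is live anywhere in $W_{i+1}$. Varying $U_i$ therefore leaves the rows of these $U_j$ unchanged, whatever the values of $U_{i+1},\dots,U_{r-1}$. So the path arcs into these nodes stay live. The liveness of the other path arcs does not depend on $U_i$. This proves the claim.

By minimality again, no arc that skips part of the path is live anywhere in $W_0$. Within $W_0$, the row of $U_j$ thus depends only on $U_{j-1}$, and these rows are not all tied.

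Give every node after $V_k$ that is off the path the constant point mass on its value in $\omega$. Then $T_k(\mathbf w,m)=\psi_0(m)$, where $\psi_r$ is the indicator of the observed value of $U_r$ and

$$\psi_{j-1}(a)=\sum_b\theta_{U_j}(b\mid a)\,\psi_j(b).$$

If $\psi_j(s)\ne\psi_j(t)$, choose $\theta_{U_j}\in\mathcal F_{U_j}^{st}$ with two of these rows different. Then $\psi_{j-1}$ is not constant. Working back from $\psi_r$, we obtain CPTs for which $\psi_0$ is not constant. ∎

**Lemma A.2:** *If $V_k\in\mathbf C$, then $T_{k-1}$ splits along $(\mathbf L,\mathbf R)$ if and only if $T_k$ does and $V_k$ couples no variable of $\mathbf L$ to one of $\mathbf R$.*

*Proof.* We have $T_{k-1}=\lambda T_k$, where $\lambda$ is the likelihood of $V_k$. The condition on couplings says that $\lambda$ splits. If both factors split, so does the product. If the product splits, substitute the constant point mass on the observed value for $\theta_{V_k}$. This makes $\lambda=1$ and does not affect $T_k$, so $T_k$ splits. Then $\lambda=T_{k-1}/T_k$ splits too. ∎

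The next lemma is the main step. It shows that summing out a hidden variable creates no unexpected factorization, even if its local model is nonlinear.

**Lemma A.3:** *Let $M=V_k$ be hidden, and let $\mathbf A$ be the set of tails of effective arcs into $M$. Then $T_{k-1}$ splits along $(\mathbf L,\mathbf R)$ if and only if $M$ can be added to a side containing $\mathbf A$ so that $T_k$ splits along the resulting partition.*

*Proof.* We have

$$T_{k-1}(\mathbf l,\mathbf r)=\sum_m\theta_M(m\mid\mathbf l,\mathbf r)\,T_k(\mathbf l,\mathbf r,m).$$

By Lemma A.1, a hidden parent $U$ lies in $\mathbf A$ exactly when there is an assignment $(\mathbf l,\mathbf r)$ at which $U\to M$ is live and $T_k$ depends on $m$.

Suppose first that $T_k=f(m,\mathbf l)g(\mathbf r)$ and $\mathbf A\subseteq\mathbf L$. For each $\mathbf l$, either $f(\cdot,\mathbf l)$ is constant, or no arc from $\mathbf R$ into $M$ is live at any $(\mathbf l,\mathbf r)$. In both cases $\sum_m\theta_M(m\mid\mathbf l,\mathbf r)f(m,\mathbf l)$ is independent of $\mathbf r$. So $T_{k-1}$ splits.

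Now suppose that $T_{k-1}$ splits.

*Step 1: $T_k$ splits with $M$ on one of the sides.* Substituting constant point masses for $\theta_M$ gives $T_k(\mathbf l,\mathbf r,m)=f_m(\mathbf l)g_m(\mathbf r)$ for each $m$. Substituting the constant CPT uniform on $\{s,t\}$ shows that $f_sg_s+f_tg_t$ has rank at most one. Each $2\times2$ minor of this matrix is a minor of $(f_s,f_t)$ times a minor of $(g_s,g_t)$. Hence $f_s\propto f_t$ or $g_s\propto g_t$.

If $f_s\not\propto f_t$ for some pair, then each $f_m$ fails to be proportional to at least one of them, and so all the $g_m$ are proportional. Thus all the $f_m$ are proportional or all the $g_m$ are. By symmetry we may assume

$$T_k(\mathbf l,\mathbf r,m)=f(m,\mathbf l)\,g(\mathbf r).$$

If $\mathbf A\subseteq\mathbf L$ we are done. Otherwise there is an $\mathbf l_0$ such that $f(\cdot,\mathbf l_0)$ is not constant and the rows at $(\mathbf l_0,\mathbf r)$ are not all tied as $\mathbf r$ varies.

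*Step 2: a constraint on the local model.* Take any $\mathbf l_1$ and $\mathbf r_1$, and any $s,t$ with $f(s,\mathbf l_0)\ne f(t,\mathbf l_0)$. Choose $\mathbf r_0$ so that $(\mathbf l_0,\mathbf r_0)$ and $(\mathbf l_0,\mathbf r_1)$ are not tied. Put

$$\sigma_i=\frac{f(t,\mathbf l_i)}{f(s,\mathbf l_i)}-1\in K\qquad(i=0,1).$$

Then $\sigma_0\ne0$. Moreover $\sigma_0$ is not a real constant, because the neutral choice would force such a constant to be $0$.

For $\theta\in\mathcal F_M^{st}$, define the real numbers $p_{ij}=\theta(t\mid\mathbf l_i,\mathbf r_j)$ and

$$\delta_i=p_{i0}-p_{i1},\qquad \Delta=p_{00}p_{11}-p_{01}p_{10}=\delta_0p_{11}-\delta_1p_{01}.$$

Substituting $\theta$ for $\theta_M$ turns $T_{k-1}(\mathbf l_i,\mathbf r_j)$ into $f(s,\mathbf l_i)g(\mathbf r_j)(1+p_{ij}\sigma_i)$. The determinant of this $2\times2$ matrix vanishes, so

$$\delta_0\sigma_0-\delta_1\sigma_1+\Delta\sigma_0\sigma_1=0.\tag{2}$$

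Since $\mathcal F_M^{st}$ has the same ties as $\mathcal F_M$, some $\theta$ has $\delta_0\ne0$. For that $\theta$, equation (2) shows that $\sigma_1\ne0$ and that

$$1/\sigma_1=\kappa/\sigma_0+\mu$$

for real numbers $\kappa,\mu$, which we now fix. For arbitrary $\theta\in\mathcal F_M^{st}$, dividing (2) by $\sigma_0\sigma_1$ gives

$$(\kappa\delta_0-\delta_1)/\sigma_0+(\mu\delta_0+\Delta)=0.$$

As $1/\sigma_0$ is not real, both coefficients vanish. Substituting $\delta_1=\kappa\delta_0$ into the formula for $\Delta$, we find that

$$\delta_0\,(p_{11}-\kappa p_{01}+\mu)=0\quad\text{on }\mathcal F_M^{st}.$$

By irreducibility, the second factor vanishes on $\mathcal F_M^{st}$. The constant point masses on $s$ and $t$ then give $\mu=0$ and $\kappa=1$. Therefore $\sigma_1=\sigma_0$, and $p_{11}=p_{01}$ throughout $\mathcal F_M^{st}$.

*Step 3: $M$ can be moved to the other side.* The identity $p_{11}=p_{01}$ says that $(\mathbf l_1,\mathbf r_1)$ and $(\mathbf l_0,\mathbf r_1)$ are tied in $\mathcal F_M^{st}$, and hence in $\mathcal F_M$. Since $\mathbf l_1,\mathbf r_1$ were arbitrary, no arc from $\mathbf L$ into $M$ is live at any $(\mathbf l,\mathbf r)$. Thus $\mathbf A\subseteq\mathbf R$.

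The identity $\sigma_1=\sigma_0$ says that $f(t,\mathbf l)/f(s,\mathbf l)$ is independent of $\mathbf l$ whenever $f(s,\mathbf l_0)\ne f(t,\mathbf l_0)$. The same follows for the remaining pairs $s,t$, by comparing each with a third value at which $f(\cdot,\mathbf l_0)$ differs. Hence $f$ is a function of $m$ times a function of $\mathbf l$, and $T_k$ splits along $(\mathbf L,\mathbf R\cup\{M\})$. ∎

*Proof of (★).* Let $G_k$ be the graph on the probes and all hidden variables with these edges:

- edges from $X^*$ to each member of $\mathbf X$, and from $Y^*$ to each member of $\mathbf Y$;
- the effective arcs whose heads come after $V_k$;
- the pairs coupled by nodes of $\mathbf C$ after $V_k$.

We show by downward induction that $T_k$ splits along $(\mathbf L,\mathbf R)$ if and only if no path in $G_k$ joins $\mathbf L$ to $\mathbf R$. The latter condition means that $(\mathbf L,\mathbf R)$ extends to a partition of all vertices that no edge crosses.

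The function $T_n$ is the product of the two unrestricted probe tables. It splits exactly when neither $\mathbf X\cup\{X^*\}$ nor $\mathbf Y\cup\{Y^*\}$ is divided, which is the base case. If $V_k$ is observed, Lemma A.2 adds exactly the requirement that no new edge cross. If $V_k$ is hidden, Lemma A.3 lets it take either side and adds the same requirement. This completes the induction.

At $k=0$, the statement is implied if and only if the probes are disconnected in $G_0$. That is (★). ∎

Theorem 2.5 is immediate. For Theorem 2.6, (★) gives each statement that is not LS-separated a $2\times2$ minor that does not vanish identically on $\prod_V\mathcal F_V$. No CPT entry vanishes identically either. By irreducibility, the product of these finitely many minors and entries is nonzero somewhere, and any such point gives the required distribution. Under analytic parametrizations this product is a nonzero analytic function on a connected open set, so its zeros have measure zero. ∎

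### A.2 Proposition 3.1

A convex set is irreducible. If $f(a)\ne0$ and $g(b)\ne0$, then $f$ and $g$ restrict to nonzero polynomials on the segment from $a$ to $b$, and so does $fg$. Polynomial images of irreducible sets are irreducible by the definition. Analytic images of connected open sets are irreducible because the analytic functions on such a set form an integral domain. This proves (b).

For (a), let $\mathcal F_V^{st}$ be the convex set of members concentrated on $\{s,t\}$.

In leaky noisy-max, $V=\max(N_0,\dots,N_r)$ for independent contributions $N_i$. The leak $N_0$ has an arbitrary distribution. For $i\geq1$, $N_i$ takes the least value $0$ when parent $i$ is $0$, and has an arbitrary distribution for each other value of that parent. The model is a polynomial image of a convex set. For $s<t$, restrict $N_0$ to $\{s,t\}$ and the other $N_i$ to $\{0,t\}$. The resulting set is irreducible, contains the required constants, and has no ties between distinct assignments.

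Softmax, with biases and a weight vector for each value of each parent, is analytic. Sending all biases except those of $s$ and $t$ to $-\infty$ gives the logistic model on $\{s,t\}$. That model, together with its limit points, serves as $\mathcal F_V^{st}$. ∎

### A.3 Theorem 4.3

**(a)** Extend $\mathbf c$ to a world $\omega$ by giving every other variable the enabling value $d$. An arc that is live at some extension of $\mathbf c$ is live at $\omega$. The effective arcs are therefore found by a reachability search at $\omega$. Couplings are found by lookup in the finite library, and an unrestricted table couples all its hidden parents. This gives the time bound.

Now let $\Gamma$ consist of partition models. Let $H$ be the moral graph of the ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf Z\cup\mathbf C$ in $B(\mathbf c)$, with $\mathbf Z\cup\mathbf C$ then removed. By [9], CSI-separation means that $H$ has no path from $\mathbf X$ to $\mathbf Y$. Every edge of every $G(\mathbf z,\mathbf c)$ is an edge of $H$. So CSI-separation implies LS-separation.

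For the converse, take $\mathbf z=(d,\dots,d)$. It suffices to show that the ends of each edge of $H$ are connected in $G(\mathbf z,\mathbf c)$. An arc of $B(\mathbf c)$ that survives in $H$ is effective, as $\omega$ witnesses. A marriage through a hidden child can be replaced by two such arcs.

It remains to treat parents $U,U'$ married through an observed child. Both arcs are live at $\omega$, so the child's likelihood $\lambda$ depends on both. If they were not connected by couplings, $\lambda$ would split as $f(\mathbf l)g(\mathbf r)$ with $U\in\mathbf L$ and $U'\in\mathbf R$. A partition model is closed under averaging with a constant point mass, so $fg+1$ would also have rank one. The minor calculation in Step 1 of Lemma A.3 then makes $f$ or $g$ constant, a contradiction.

**(b)** Membership in coNP is Corollary 4.1. Since no value $d$ is enabling, for each $d$ there is a *gate* of the following kind. It is a model of $\Gamma$ with an *input* parent, a *selector* parent, and fixed values for any other parents. The input arc is live exactly when the selector lies in a nonempty set $D_d$ with $d\notin D_d$. We supply the fixed values by fresh roots observed in $\mathbf c$.

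Gates in series with a common selector realize any intersection of the sets $D_d$. Let $D_+$ be a minimal nonempty such intersection. Pick $d\in D_+$ and let $D_-=D_d$. Then $D_+\cap D_-$ is a proper subset of $D_+$, and so is empty.

Given a 3-CNF formula with $q$ clauses, create a hidden root selector for each of its variables. Create unrestricted nodes $X=N_0,N_1,\dots,N_q=Y$, with $X$ a root. For each literal of clause $j$, run a series of gates from $N_{j-1}$ to $N_j$, using that literal's selector. The series realizes $D_+$ for a positive literal and $D_-$ for a negative one.

Some world has a live path from $X$ to $Y$ exactly when the formula is satisfiable. If such a path exists, all its arcs are effective. If none exists, $X$ is isolated in $G(\mathbf c)$, because all observed nodes are roots. So $I_c(X;Y\mid\mathbf c)$ is implied exactly when the formula is unsatisfiable. No arc on a directed path from $X$ to $Y$ is deleted in $B(\mathbf c)$, so CSI-separation never detects this statement. ∎

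### A.4 Theorem 4.4

For a formula $\varphi=\gamma_1\wedge\dots\wedge\gamma_q$ over $r$ variables, with at most three literals per clause, put

$$\operatorname{gap}(\varphi)=\sum_{\mathbf b\in\{0,1\}^r}(-1)^{r-|\mathbf b|}\varphi(\mathbf b),$$

where $|\mathbf b|$ counts the ones in $\mathbf b$. Testing whether this is zero is C$_=$P-hard. To see this, encode a circuit by clauses, with one variable for each input and gate, and add a forced duplicate of every variable except the output. Each input extends to exactly one satisfying assignment, whose parity is the output. The gap is zero exactly when half the inputs are accepted.

Let $X$ be a root with values $\{-1,0,1\}$. Its only child is the top of a tree in which each inner node has two children. The leaves are $M_1,\dots,M_r,N_1,\dots,N_q$. Each tree node has values $\{-1,0,1\}$ and given CPT

$$\theta(1\mid u)=\theta(-1\mid u)=\tfrac{1+u}{4},\qquad\theta(0\mid u)=\tfrac{1-u}{2}.$$

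Given parent value $u$, such a node has mean $0$ and mean square $(1+u)/2$. Add binary nodes $Y_1,\dots,Y_q=Y$ whose given CPTs are deterministic:

$$Y_j=Y_{j-1}\cdot N_j^2\cdot\gamma_j(M_1^2,\dots,M_r^2),\qquad Y_0:=1.$$

Each of these has at most five parents.

Independence of $X$ and $Y$ is implied exactly when $P(Y=1\mid x)$ is constant in $x$ for all permitted CPTs. This probability is affine in each CPT, so we need only consider choices in which each CPT is the given one or a constant one.

Write $h=P(Y=1\mid\text{leaves})$ as a polynomial of degree at most two in each leaf, and fix a monomial. For a tree node $V$, consider the factors of the monomial at or below $V$. Let $\phi_V(v)$ be the expectation of their product given $V=v$. Let $\psi_V(u)$ be its expectation given that the parent of $V$ is $u$.

The function $\psi_V$ is affine. Its slope is $0$ if $V$ has a constant CPT, and otherwise is half the coefficient of $v^2$ in $\phi_V$. At an inner node, that coefficient is the product of the two children's slopes. At a leaf, it is $1$ if the exponent is two and $0$ otherwise.

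It follows that $P(Y=1\mid x)$ is constant if any tree node has a constant CPT. If none does, its slope is a positive multiple of the coefficient of $\prod_iM_i^2\prod_jN_j^2$ in $h$. If some $Y_j$ has a constant CPT, then $h$ does not involve $N_j$ and this coefficient is zero. In the remaining case $h=\varphi(M_1^2,\dots,M_r^2)\prod_jN_j^2$, and by inclusion–exclusion the coefficient is $\operatorname{gap}(\varphi)$. So independence is implied exactly when the gap is zero. ∎

### A.5 Theorem 4.5

**Membership.** Suppose some CPTs give a counterexample. For each node $V$ and each $p\in(0,1)$, treat all entries $\theta_V(1\mid\mathbf u)$ equal to $p$ as one parameter. Moving these parameters within $[0,1]$ keeps equal rows equal and creates no new world of positive probability. It therefore preserves the local statements.

A nonzero minor that refutes the query has degree at most two in each parameter. So each parameter in turn can be moved to one of $0,\frac12,1$ while the minor stays nonzero. Tables with these entries can be guessed and checked in exponential time.

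**Hardness.** A *dependency quantified Boolean formula* consists of universal variables, existential variables that each come with a set of universal variables, and a CNF formula. It is true if the existential variables can be defined as functions of their respective sets so that the formula always holds. Deciding truth is NEXP-complete [14]. We may assume that no clause is a tautology.

Make each universal variable a root. Make each existential variable a node whose parents are its set. For clause $j$, let $\mathbf T_j$ be its variables and $\mathbf t_j$ the assignment that falsifies it. Add a root $A_j$ and a node $W_j$ with parents $\{A_j\}\cup\mathbf T_j$, and impose

$$I_c(W_j;\mathbf T_j\mid A_j=0),\qquad I_c(W_j;\mathbf T_j\mid A_j=1),\qquad I_c(W_j;A_j\mid\mathbf t_j).$$

Extend the list of pairs $(A_j,W_j)$ by a pair $(U,U)$ for each universal variable $U$, giving $m$ pairs in all. For $j<m$, add a node $Z_j$ with parents $W_j$ and $A_{j+1}$. The query is $I_c(A_1;W_m\mid\mathbf c)$, where $\mathbf c$ sets every $Z_j$ to $1$.

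Suppose the formula is true. Take uniform roots and the witnessing functions, let each $W_j$ copy $A_j$, and let $Z_j$ indicate that its parents are equal. The local statements hold, the third because $P(\mathbf t_j)=0$. The query fails.

Conversely, suppose some distribution satisfies the local statements and violates the query. By the first two statements, the clause pairs are independent of each other and of the formula's variables. So all $m$ pairs are mutually independent. Let $J_j$ be the $2\times2$ joint table of pair $j$. The matrix $P(a_1,w_m,\mathbf c)$ is the product of the $J_j$, interleaved with the likelihood matrices of the $Z_j$. It has rank two, so every $J_j$ is nonsingular.

For the universal pairs, this means that every universal assignment has positive probability. For a clause pair, it forces $P(\mathbf t_j)=0$, since otherwise the third statement would make $J_j$ singular. Now choose, in each row of each existential variable, a value of positive probability. These choices define functions of the required sets. Every assignment they produce has positive probability, and hence satisfies all clauses. So the formula is true. ∎
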